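# The threshold for consistent variable selection in sparse Poisson regression with an arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much signal is needed to recover $q$ active variables out of $p$ in Poisson regression with identity link, with no regularity condition on the deterministic design or on the size of the counts. Signal is measured by the squared Hellinger distance to the competing models, per misclassified variable. If the design and the coefficients are nonnegative, the worst-case threshold has order $\log p$ for every $q\le p/2$, and equals $(1+o(1))\log p$ for $q=p^{o(1)}$. If signs are unrestricted, it has order $q+\log p$, and equals $(1+o(1))\log p$ for $q=o(\log p)$. The selector attaining these bounds does not know $q$. We also give two procedures that solve only polynomially many convex problems. For bounded $p$, the first is consistent under a condition that is necessary on every design.

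**Keywords** Sparse Poisson regression · Model selection · Hellinger distance · Poisson thinning · Minimax threshold

**Mathematics Subject Classification** 62J12 · 62C20 · 62F07

## 1 Introduction

Counts whose means depend linearly on a sparse vector arise in photon-limited imaging and in statistical learning, and in both fields one wants to know which entries of the vector are nonzero. Guastavino and Benvenuto (2019) treated this problem with APRiL, an adaptive Lasso (Zou 2006) in which the $i$-th squared residual is divided by $Y_i+1$. Their main theorem asserts consistent selection for a fixed vector of fixed length $p$, as the number $n$ of observations grows, under eigenvalue conditions on the design. For large $p$, Jia et al (2013) proved sign consistency of the Lasso under Poisson-like noise and an irrepresentable condition. Rohban et al (2016) and Hunt et al (2019) bounded the estimation error under restricted eigenvalue conditions.

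The results closest to ours replace eigenvalues by a separation between models. Shen et al (2012) introduced a Hellinger degree of separation and proved selection consistency under a bracketing entropy assumption. Guo et al (2020) showed that a margin of order $\log p$ suffices in linear regression with sub-Gaussian noise and known sparsity. Neither result covers Poisson counts on an arbitrary design, where the variances are unknown, may differ by any factor, and may be too small for a Gaussian approximation. What is available in this generality is estimation in Hellinger distance (Birgé 2007; Baraud 2011; Chen 2022; and, for mixtures, Compton et al 2026). Selection deduced from such bounds needs a separation larger than the estimation error, which has order $q\log(ep/q)$ for $q$ active variables.

In this work we find the separation that is needed, and it depends on signs. In the nonnegative model of emission imaging, order $\log p$ suffices on every design and for every $q$, far below the estimation error. In the general model, which is that of Guastavino and Benvenuto, order $q+\log p$ is sufficient and necessary in the worst case. In both models we identify the constant in front of $\log p$. The bounds hold in finite samples and do not involve $n$.

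Our selector is not APRiL. A change is unavoidable, because the weights $1/(Y_i+1)$ can make APRiL inconsistent (Section 4.1). The optimal selector searches over subsets, so we complement it with faster procedures, which need more signal when $p$ is large. The construction uses known tools: Poisson thinning (see Neufeld et al 2024), affine tests of convex hypotheses (Goldenshluger et al 2015), and the median of means (see Lugosi and Mendelson 2019). Testing on fresh data after a pilot fit follows Ndaoud and Tsybakov (2020).

Section 2 describes the model. Section 3 states the bounds and the algorithms, and Section 4 applies them. Section 5 lists what remains open, and Section 6 contains the proofs.

## 2 Model description

We observe independent counts
$$Y_i\sim\mathrm{Poisson}(\mu_i),\qquad \mu=\mathbf X\beta^*,\qquad \beta^*\in\mathscr C,$$
where $\mathbf X=[\mathbf x_1,\dots,\mathbf x_p]$ is a known $n\times p$ matrix and $p\ge2$. Zero means are allowed. We consider two cases.

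- **(G)** *General model:* $\mathbf X$ is real and $\mathscr C=\{\beta:\mathbf X\beta\ge0\}$.
- **(N)** *Nonnegative model:* $\mathbf X\ge0$ and $\mathscr C=[0,\infty)^p$.

Inequalities and reciprocals of vectors are taken entrywise. Let $S$ be the support of $\beta^*$ and $q=|S|\ge1$. For $U\subset[p]=\{1,\dots,p\}$, let
$$M_U=\{\mathbf X\beta:\beta\in\mathscr C,\ \operatorname{supp}\beta\subset U\},$$
a closed convex cone. The log-likelihood is $\ell(\nu)=\sum_i(Y_i\log\nu_i-\nu_i)$, with $0\log0=0$, and $\ell_U$ is its maximum over $M_U$.

For $a,\nu\ge0$ put $h^2(a,\nu)=\sum_i(\sqrt{a_i}-\sqrt{\nu_i})^2$. Then $h$ is a metric, $h^2$ is convex and positively homogeneous, and the two Poisson laws have Hellinger affinity $e^{-h^2/2}$. In the spirit of Shen et al (2012), define the *separation*
$$\Delta=\min_{U\ne S,\ |U|\le q}\frac{h^2(\mu,M_U)}{|S\triangle U|}. \tag{1}$$
It is positive exactly when no other support of size at most $q$ can produce $\mu$.

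To *thin* $\mathbf Y$ is to send each counted event independently to part $k$ with probability $\tau_k$, where $\sum_k\tau_k\le1$. The parts are independent Poisson vectors with means $\tau_k\mu$. We call $\tau_k$ the *exposure* of part $k$. Selectors may be randomized.

## 3 Selection by refutation

We first give the optimal selector and the matching lower bounds, and then the faster procedures.

### 3.1 Theory

Fix $\varepsilon\in(0,1/10]$ and $t\ge1$. For $a\ge0$ and $U\subset[p]$, let $z(a,U)$ be a solution of the convex problem
$$V(a,U)=\max\big\{\langle a,1-1/z\rangle:\ z\in[\varepsilon,1/\varepsilon]^n,\ \langle z-1,\nu\rangle\le0\ \text{ for all }\nu\in M_U\big\}. \tag{2}$$

**Algorithm 1 (selector).** The input includes a list $\mathscr L$ of supports, by default all subsets of $[p]$.

1. Thin $\mathbf Y$ into $\mathbf Y'$ and $\mathbf Y''$, with exposures $\varepsilon$ and $1-\varepsilon$.
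2. For each nonempty $T\in\mathscr L$, compute a pilot $\hat\mu_T$ from $\mathbf Y'$. In case (G) it is the maximum likelihood estimate over $M_T$, divided by $\varepsilon$. In case (N) it is given by Algorithm 2.
3. For $U\in\mathscr L$ with $U\ne T$ and $|U|\le|T|$, say that $T$ *refutes* $U$ if
$$\sum_iY_i''\log z_i(\hat\mu_T,U)\ge|T\setminus U|\,\lambda_U,\qquad\lambda_U=t+\log\big(2p(|U|+1)\big).$$
If its pilot is undefined or has a negative entry, $T$ refutes nothing.
4. Output a smallest unrefuted set $\hat S\in\mathscr L$, or $\emptyset$ if there is none.

**Algorithm 2 (pilot in case (N)).** Let $s=|T|$ and $t'=t+\log(s+1)$. Ignore the zero rows of $\mathbf X_T$.

1. Thin $\mathbf Y'$ into parts $0,\dots,s$ with means $\tau_k\mu$, where $\tau_k=\varepsilon2^{-k-1}$.
2. Let $\hat\nu$ be the maximum likelihood estimate over $M_T$ from part $0$, divided by $\tau_0$. For $j\in T$ set
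$$\gamma_j^{(s)}=\max\{\beta_j:\beta\in[0,\infty)^T,\ \tau_0h^2(\mathbf X_T\beta,\hat\nu)\le48s+6t\}.$$
3. For $k=s,\dots,1$, put $u=\mathbf X_T\gamma^{(k)}$ and $Q_u=\mathbf X_T^\top\operatorname{diag}(1/u)\mathbf X_T$. From part $k$ compute the robust weighted least squares estimate $\hat\beta$ of Lemma 3, and set
$$\gamma_j^{(k-1)}=\hat\beta_j+40\sqrt{t'(Q_u^{-1})_{jj}/\tau_k}.$$
4. Output $\hat\mu_T=\mathbf X_T\hat\beta$, with the last $\hat\beta$.

Our main result is the following.

**Theorem 1** *Let $\omega=\log(q+1)$ in case (N) and $\omega=q$ in case (G). There is an absolute constant $C$ such that, for all $n$, $p$, $\mathbf X$ and $\beta^*$, if*
$$\Delta\ge(1+6\varepsilon)\log p+C\varepsilon^{-5}(\omega+t), \tag{3}$$
*then with probability at least $1-4e^{-t}$ Algorithm 1 returns $S$, simultaneously for all lists containing $S$.*

The proof works with $C=2\cdot10^6$, which we have not tried to reduce.

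Case (N) avoids the term $q$ for the following reason. Separation bounds the relative standard error of every active coefficient by $\Delta^{-1/2}$. Nonnegativity turns relative bounds on the coefficients into relative bounds on all $n$ variances. Each reweighting in Algorithm 2 therefore improves the next, until the variances are known within a factor of 4. At that point the power of each test depends, to first order, only on the errors in the omitted coefficients.

The next theorem shows that neither the constant of $\log p$ nor the term $q$ can be improved.

**Theorem 2** *(a) Let $1\le q\le p/2$ and $0<r\le\log p$. There are a nonnegative $p\times p$ design and a family of nonnegative vectors with $q$ nonzero entries, all satisfying $\Delta\ge r$ in both cases, with the following property. Every selector succeeds with probability at most $6e^r/p$ at some member of the family.*

*(b) In case (G), let $p\ge q\ge q_0$, where $q_0$ is an absolute constant. There are a design and a family of vectors with $q-1$ or $q$ nonzero entries, all satisfying $\Delta\ge10^{-5}q$, with the following property. Every selector fails with probability at least $1/3$ at some member of the family.*

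Let $r_N(p,q)$ be the infimum of those $r$ for which every design in case (N), with any $n$, admits a selector that succeeds with probability at least $3/4$ whenever $1\le|S|\le q$ and $\Delta\ge r$. Define $r_G(p,q)$ likewise.

**Corollary 1** *As $p\to\infty$, uniformly over $1\le q\le p/2$,*
$$r_N(p,q)\asymp\log p,\qquad r_G(p,q)\asymp q+\log p.$$
*Moreover, $r_N(p,q)\sim\log p$ if $\log q=o(\log p)$, and $r_G(p,q)\sim\log p$ if $q=o(\log p)$.*

### 3.2 Computations

With the default list, Algorithm 1 takes exponential time. The list may depend on the data, however. For example, the algorithm picks $S$ from a Lasso path whenever the path visits it.

For moderate $p$ there is a simpler rule, which needs $p+1$ convex fits. Put
$$\hat S(T,\lambda)=\{j\in T:\ell_T-\ell_{T\setminus\{j\}}>\lambda\},\qquad H=\min_{j\in S}h^2(\mu,M_{[p]\setminus\{j\}}).$$

**Theorem 3** *In both cases and on every design, the following hold.*

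*(a) Let $\lambda=24p+3t$. With probability at least $1-e^{-t}$, we have $\hat S([p],\lambda)\subset S$, with equality if $H>4\lambda$.*

*(b) If a selector satisfies $\mathbb P_\beta(\hat S\not\subset\operatorname{supp}\beta)\le\alpha$ for all $\beta\in\mathscr C$, then $\mathbb P_{\beta^*}(\hat S\ne S)\ge e^{-H}/2-\alpha$.*

Thus, for bounded $p$ and any sequence of designs and coefficients, consistency with a uniformly vanishing probability of false inclusion is possible if and only if $H\to\infty$.

For large $p$ in case (N), we shorten $[p]$ by forward selection. Delete zero rows and columns, and let $\mathbf x_0=p^{-1}\sum_j\mathbf x_j/\|\mathbf x_j\|_1$. This offset has total mass one and keeps the likelihood finite.

**Algorithm 3 (forward selection).**

1. Start with $T=\emptyset$ and $\nu=\mathbf x_0$.
2. Repeat $K$ times: add to $T$ an index $j\notin T$ maximizing $\max_{y\ge0}\ell(\nu+y\mathbf x_j)$, and then let $\nu$ maximize $\ell$ over $\mathbf x_0+M_T$.
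3. Output $\hat S(T,\lambda)$, with $\lambda=72K+3(t+1+K\log p)$.

For $j\in S$ let $I_j=\beta_j^{*2}\sum_{i:\mu_i>0}x_{ij}^2/\mu_i$, the Fisher information about $\log\beta_j^*$.

**Theorem 4** *In case (N), let $K\le p$ and $\kappa\in(0,1]$, and suppose that*
$$h^2(\mu,M_T)\ge\kappa\sum_{j\in S\setminus T}I_j\quad\text{whenever }|T|\le K. \tag{4}$$
*Put $D_0=(2\|\mu\|_1+t)\log(e+p\|\mu\|_1)$. If $K\ge432\,q\kappa^{-1}\log D_0$ and $\kappa\min_{j\in S}I_j\ge20\lambda$, then Algorithm 3 returns $S$ with probability at least $1-3e^{-t}$.*

No upper eigenvalue bound and no lower bound on the means is needed. The required signal, of order $K\log p/\kappa$, is larger than in Theorem 1.

## 4 Applications

Both applications are analytical, and we report no simulations.

### 4.1 Statistical learning application

Let $\Lambda^2=\operatorname{diag}(1/(Y_i+1))$, and let $\tau_{\min}$ and $\tau_{\max}$ denote extreme eigenvalues. Hypothesis (H1) of Guastavino and Benvenuto (2019) reads
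$$\mathbb E\big[\tau_{\min}(\mathbf X^\top\Lambda^2\mathbf X)^{-4}\big]\le(bn)^{-4},\qquad\tau_{\max}(\mathbf X^\top\mathbf X)\le Bn.$$

**Proposition 1** *The first inequality alone implies $H\ge(4+bn\beta_{\min}^2/2)^{1/2}-2$, where $\beta_{\min}=\min_{j\in S}|\beta_j^*|$.*

Since $\Delta\ge H/(2q)$, Theorems 1 and 3 with $t=\log n$ both give consistent selection in their setting. Theorem 3 still applies if $p=o(\sqrt n)$. With a slowly growing $t$, it also applies when $p$ is fixed and only $n\beta_{\min}^2\to\infty$.

Their own statement needs correction, at least in the manuscript version to which we refer. Its hypothesis (H4), $\|\mathbf x_j\|_2\le L$, gives $\tau_{\min}(\mathbf X^\top\Lambda^2\mathbf X)\le L^2$, which contradicts (H1) for large $n$. With the natural normalization $\|\mathbf x_j\|_2^2=O(n)$, the conclusion fails. Recall that APRiL minimizes
$$\frac12\sum_i\frac{(Y_i-(\mathbf X\beta)_i)^2}{Y_i+1}+\lambda\sum_jw_j|\beta_j|.$$
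Here $w_j=(|\tilde\beta_j|+o(1))^{-\gamma}$, where $\tilde\beta$ solves the same problem with unit weights. Their tuning assumptions make both regularization parameters $o(\sqrt n)$.

**Proposition 2** *Let half of the rows of $\mathbf X$ be $(1,0)$ and half be $(2,1)$, and let $\beta^*=(1,0)$. Then (H1) holds, but APRiL selects the second variable with probability tending to one.*

The cause is the known bias of weights computed from the counts themselves (Mighell 1999).

### 4.2 Sparse signal recovery application

Condition (4) with $K=q$ gives $\Delta\ge\frac\kappa2\min_jI_j$. In case (N), Theorem 1 then recovers any number of sources, provided each carries information of order $\kappa^{-1}\log p$. We check (4) for two kinds of sensing matrix.

*Dense matrices.* Suppose the entries lie in $[a,ca]$, with $a>0$. Suppose also that $Q=\mathbf X^\top\operatorname{diag}(1/\mu)\mathbf X$ satisfies $v^\top Qv\ge\kappa_0\sum_jQ_{jj}v_j^2$ for all $(K+q)$-sparse $v$. Take $\nu=\mathbf X\beta\in M_T$. If $\|\beta\|_1\le4c\|\beta^*\|_1$, then $\nu\le4c^2\mu$, so
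$$h^2(\mu,\nu)\ge(1+2c)^{-2}(\beta-\beta^*)^\top Q(\beta-\beta^*).$$
Otherwise $\nu\ge4\mu$, and $h^2(\mu,\nu)\ge\|\mu\|_1\ge\sum_jI_j$. Hence (4) holds with $\kappa=\kappa_0/(1+2c)^2$.

*Sparse matrices without background.* Suppose the columns are binary, each has $g$ ones, and any two share at most $g/(2K+2q)$ rows. Such matrices exist with $n\ll p$ (Kautz and Singleton 1964). Each $j\in S\setminus T$ has at least $g/2$ rows untouched by the other columns of $S\cup T$. These rows contribute at least $g\beta_j^*/2\ge I_j/2$ to $h^2(\mu,M_T)$, so (4) holds with $\kappa=1/2$.

## 5 Conclusions

On arbitrary designs, Poisson variable selection costs a separation of order $\log p$ in the nonnegative model and $q+\log p$ in the general one. For unbounded $p$ these are worst-case statements, and particular designs can be easier.

Three questions remain open here. We do not know the exact constant in case (N) when $q$ is a power of $p$. The design in Theorem 2(b) has exponentially many rows, and we have not determined the threshold when $n$ is polynomial in $q$. Finally, we have not shown that a polynomial-time method reaches order $\log p$ under (4).

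## 6 Appendix: proofs

We begin with an auxiliary likelihood bound, for which we claim no novelty. Its proof shrinks a convex set towards one of its points, as in Blum and Kalai (1999) and in the entropy bound of Compton et al (2026).

**Lemma 1** *Let $\mathscr K\subset[0,\infty)^n$ be closed and convex, contain $\mu$, and have dimension at most $d$, where $d\ge1$. With probability at least $1-e^{-t}$,*
$$\ell(\nu)-\ell(\mu)\le-\tfrac12h^2(\mu,\nu)+24d+3t\quad\text{for all }\nu\in\mathscr K.$$
*On this event, any maximizer $\hat\nu$ of $\ell$ over $\mathscr K$ satisfies $h^2(\mu,\hat\nu)\le48d+6t$.*

*Proof* The function $L=\ell-\ell(\mu)$ is concave. For $g\ge0$ and $m_g=(\mu+g)/2$, the Poisson generating function gives, with $0/0=0$,
$$\mathbb Ee^{(L(g)+h^2(\mu,g))/2}=1,\qquad\mathbb Ee^{-L(m_g)}=\exp\sum_i\frac{(\mu_i-g_i)^2}{2(\mu_i+g_i)}\le e^{h^2(\mu,g)}.$$
Let $\pi$ be the uniform law on the compact convex set $B_R=\{g\in\mathscr K:h^2(\mu,g)\le R\}$, within its affine hull. Put
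$$Z=\int e^{(L(g)+h^2(\mu,g))/2}\,\pi(dg),\qquad W=-\int L(m_g)\,\pi(dg).$$
Then $\mathbb EZ=1$ and, by Jensen's inequality, $\mathbb Ee^W\le e^R$.

Let $\eta=28^{-2}$ and $\nu\in B_R$. The map $g\mapsto\nu_g=(1-\eta)\nu+\eta m_g$ sends $B_R$ into itself and multiplies volumes by at least $(\eta/2)^d$. By convexity $h^2(\nu,\nu_g)\le4\eta R$, so $h^2(\mu,\nu_g)\ge h^2(\mu,\nu)-4\sqrt\eta R$. Restrict the integral $Z$ to the image of this map. Jensen's inequality and the concavity of $L$ give
$$(1-\eta)L(\nu)+h^2(\mu,\nu)\le2\log Z+\eta W+4\sqrt\eta R+2d\log(2/\eta).$$
By Hölder's inequality, $\mathbb Ee^{(2\log Z+\eta W)/(2+\eta)}\le e^{\eta R/(2+\eta)}$. Hence $2\log Z+\eta W\le\eta R+(2+\eta)y$, except with probability $e^{-y}$.

Use this with $R_k=28\cdot2^k$ and $y_k=t+(k+1)\log2$ for all $k\ge0$. The exceptional probabilities sum to $e^{-t}$, and
$$(\eta+4\sqrt\eta)R_k+(2+\eta)(k+1)\log2\le R_k/4.$$
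Every $\nu\in\mathscr K$ lies in some $B_{R_k}$ with $R_k\le2h^2(\mu,\nu)+28$. Therefore
$$(1-\eta)L(\nu)+\tfrac12h^2(\mu,\nu)\le(2+\eta)t+7+2d\log1568,$$
which implies the claim. ∎

**Lemma 2** *Let $a\ge0$, $z=z(a,U)$ and $V=V(a,U)$. Then:*

1. *$V\ge(1-\varepsilon)h^2(a,M_U)$;*
2. *$\sum_ia_i(1-1/z_i)^2\le2V$;*
3. *in case (N), some $U'\subset U$ satisfies $V(a,U')=V$ and $\langle z-1,\mathbf x_j\rangle=0$ for all $j\in U'$.*

*Proof* Put $\Phi(\zeta,\nu)=\langle a,1-1/\zeta\rangle+\langle\nu,1-\zeta\rangle$ and $\phi(\nu)=\max_{\zeta\in[\varepsilon,1/\varepsilon]^n}\Phi(\zeta,\nu)$. The best $\zeta_i$ is $\sqrt{a_i/\nu_i}$ clipped to $[\varepsilon,1/\varepsilon]$, and it is unique if $a_i>0$.

Without clipping, coordinate $i$ contributes $(\sqrt{a_i}-\sqrt{\nu_i})^2$. If $a_i>\nu_i/\varepsilon^2$, it contributes
$$(1-\varepsilon)(a_i-\nu_i/\varepsilon)\ge(1-\varepsilon)(a_i-\sqrt{a_i\nu_i})\ge(1-\varepsilon)(\sqrt{a_i}-\sqrt{\nu_i})^2.$$
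The remaining case is symmetric. So $\phi(\nu)\ge(1-\varepsilon)h^2(a,\nu)$, and $\phi$ attains its minimum over $M_U$ at some $\nu$.

Since $M_U$ is a cone, $V=\max_\zeta\inf_{M_U}\Phi(\zeta,\cdot)$. The minimax theorem gives $V=\phi(\nu)$, which proves the first claim. Next, $V\le\Phi(z,\nu)\le\phi(\nu)=V$. Thus $\langle z-1,\nu\rangle=0$, and $z$ maximizes $\Phi(\cdot,\nu)$. Clipping moves $1/z_i$ towards $1$, so $\sum_ia_i(1-1/z_i)^2\le h^2(a,\nu)\le2V$.

In case (N), write $\nu=\sum_{j\in U'}b_j\mathbf x_j$ with $U'\subset U$ and all $b_j>0$. The numbers $b_j\langle z-1,\mathbf x_j\rangle$ are nonpositive and sum to zero, so they vanish. Finally, $\nu$ also minimizes $\phi$ over $M_{U'}$, so $V(a,U')=V$. ∎

Lemmas 3 and 4 concern case (N) with $T=S$, so $t'=t+\log(q+1)$. The rows with $\mu_i=0$ are the zero rows of $\mathbf X_S$ and are omitted. We write $\|c\|_0$ for the number of nonzero entries of $c$.

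**Lemma 3** *Let $u\ge\mu$ be fixed, with $Q_u$ invertible. From a part of exposure $\tau$ one can compute $\hat\beta$ such that, with probability at least $1-e^{-t'}$,*
$$|c^\top(\hat\beta-\beta_S^*)|\le40\sqrt{\|c\|_0\,t'\,c^\top Q_u^{-1}c/\tau}\quad\text{for all }c\in\mathbb R^S.$$

*Proof* For each $m\le q$, thin the part into $B_m=\lceil24mt'\rceil\le25mt'$ equal pieces. From each piece $\mathbf y$ compute the weighted least squares estimate
$$\tilde\beta=(B_m/\tau)\,Q_u^{-1}\mathbf X_S^\top\operatorname{diag}(1/u)\,\mathbf y.$$
It is unbiased, and its covariance is at most $(B_m/\tau)Q_u^{-1}$. Suppose $c^\top Q_u^{-1}c=1$. By the inequalities of Chebyshev and Hoeffding, the median of the $B_m$ values $c^\top\tilde\beta$ lies within $10\sqrt{mt'/\tau}$ of $c^\top\beta_S^*$, except with probability $e^{-B_m/8}\le e^{-3mt'}$.

In each $m$-dimensional coordinate subspace, take a $1/2$-net of the unit sphere of the norm $(c^\top Q_u^{-1}c)^{1/2}$, with at most $5^m$ points. All the corresponding medians are accurate, except with probability $\sum_{m\ge1}(5qe^{-3t'})^m\le e^{-t'}$.

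Let $\hat\beta$ be any vector for which each $c^\top\hat\beta$ agrees with its median to the stated accuracy. On the good event $\beta_S^*$ is such a vector. Then $|c^\top(\hat\beta-\beta_S^*)|$ is at most $20\sqrt{mt'/\tau}$ on each net, and hence at most twice that on each sphere. ∎

From now on, $\delta=\varepsilon^2/7$.

**Lemma 4** *In case (N), assume (3). With probability at least $1-2e^{-t}$, the pilot $\hat\mu=\hat\mu_S$ satisfies*
$$|\hat\mu-\mu|\le\delta\mu,\qquad|\langle w,\hat\mu-\mu\rangle|\le\delta\Big(\Delta\,\|\mathbf X_S^\top w\|_0\sum_iw_i^2\mu_i\Big)^{1/2}\quad\text{for all }w\in\mathbb R^n. \tag{5}$$

*Proof* *Consequences of separation.* For nonzero $v\in\mathbb R^S$, let $\sigma=\max_j|v_j|/\beta_j^*$. Both vectors $\beta_S^*\pm v/\sigma$ are nonnegative, and one of them has a zero entry. Since $h^2(\mu,\nu)\le\sum_i(\mu_i-\nu_i)^2/\mu_i$, definition (1) gives $v^\top Q_\mu v\ge\Delta\sigma^2$. Hence $Q_\mu$ is invertible, and
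$$(Q_\mu^{-1})_{jj}\le\beta_j^{*2}/\Delta. \tag{6}$$

Now let $v=\beta-\beta_S^*$ with $\beta\ge0$, and suppose $\sigma\ge1$. Nonnegativity of $\mathbf X$ gives $|\mathbf X_Sv/\sigma|\le\mu$. By convexity,
$$h^2(\mu,\mathbf X_S\beta)\ge\sigma h^2(\mu,\mu+\mathbf X_Sv/\sigma)\ge\frac{v^\top Q_\mu v}{(1+\sqrt2)^2\sigma}\ge\frac{\sigma\Delta}6. \tag{7}$$

*Initial bound.* By Lemma 1, the set in step 2 of Algorithm 2 contains $\beta_S^*$ with probability at least $1-e^{-t}$. All its members then satisfy $h^2(\mu,\mathbf X_S\beta)\le216qt/\tau_0$. Condition (3) ensures $\tau_0\Delta\ge1296t$, so (7) gives $\sigma\le q$. Therefore
$$\beta_S^*\le\gamma^{(k)}\le4^k\beta_S^* \tag{8}$$
holds for $k=q$.

*Iteration.* Assume (8) for some $k\ge1$, and condition on the parts already used. Then $\mu\le u\le4^k\mu$, so $Q_u^{-1}\preceq4^kQ_\mu^{-1}$. By Lemma 3 and (6), except with probability $e^{-t'}$,
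$$|\hat\beta_j-\beta_j^*|\le40\sqrt{\frac{t'(Q_u^{-1})_{jj}}{\tau_k}}\le160\sqrt{\frac{t'}{\varepsilon\Delta}}\;8^{(k-1)/2}\beta_j^*\le\delta\,8^{(k-1)/2}\beta_j^*.$$
The last step uses (3). For $k\ge2$ we have $1+2\delta\,8^{(k-1)/2}\le4^{k-1}$, which gives (8) for $k-1$.

For $k=1$, the display gives the first half of (5). For the second half, apply the bound of Lemma 3 to $c=\mathbf X_S^\top w$, using $\tau_1=\varepsilon/4$ and
$$c^\top Q_u^{-1}c\le\sum_iw_i^2u_i\le4\sum_iw_i^2\mu_i.$$
The total exceptional probability is at most $e^{-t}+qe^{-t'}\le2e^{-t}$. ∎

Call $U$ a *competitor* if $U\ne S$ and $|U|\le q$. Every subset of a competitor is a competitor.

**Lemma 5** *In either case, assume (3). With probability at least $1-2e^{-t}$, every competitor $U$ satisfies*
$$\langle\mu,1-1/z(\hat\mu_S,U)\rangle\ge(1-\varepsilon)^3\Delta\,|S\triangle U|. \tag{9}$$

*Proof* Write $\hat\mu=\hat\mu_S$.

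*Case (G).* By Lemma 1 and (3), with probability at least $1-e^{-t}$,
$$h^2(\mu,\hat\mu)\le(48q+6t)/\varepsilon\le\delta^2\Delta.$$
Lemma 2 and the triangle inequality give
$$V:=V(\hat\mu,U)\ge(1-\varepsilon)(1-\delta)^2\Delta|S\triangle U|\ge(1-\varepsilon)^2\Delta|S\triangle U|\ge\Delta/2.$$
With $d_i=|\sqrt{\mu_i}-\sqrt{\hat\mu_i}|$, we have $|\mu_i-\hat\mu_i|\le2d_i\sqrt{\hat\mu_i}+d_i^2$. For $z=z(\hat\mu,U)$, Lemma 2 and the Cauchy–Schwarz inequality then yield
$$|\langle\mu-\hat\mu,1-1/z\rangle|\le2\delta\sqrt{2\Delta V}+\delta^2\Delta/\varepsilon\le(4\delta+2\delta^2/\varepsilon)V\le\varepsilon V.$$
Since $\langle\hat\mu,1-1/z\rangle=V$, this proves (9).

*Case (N).* Work on the event (5). Let $a$ be $\mu$ or $\hat\mu$, so that $\mu\le2a$, and suppose that
$$V(a,U)\ge\Delta|S\triangle U|/2\quad\text{for all competitors }U. \tag{10}$$
Fix a competitor $U$, and put $z=z(a,U)$, $V=V(a,U)$ and $w=z-1$. Applying (10) to the set $U'$ of Lemma 2 gives
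$$\Delta\|\mathbf X_S^\top w\|_0\le\Delta|S\setminus U'|\le2V.$$
Since $w_i=z_i(1-1/z_i)$, the same lemma gives $\sum_i\mu_iw_i^2\le4V/\varepsilon^2$ and $\sum_i\mu_iw_i^2/z_i\le4V/\varepsilon$.

Now write $1-1/z_i=w_i-w_i^2/z_i$. Use the second half of (5) for the linear term and the first half for the quadratic term. This yields
$$|\langle\hat\mu-\mu,1-1/z\rangle|\le(\sqrt8+4)\,\delta V/\varepsilon\le\varepsilon V. \tag{11}$$

By Lemma 2, $V(\mu,U)\ge(1-\varepsilon)\Delta|S\triangle U|$, so (10) holds for $a=\mu$. The constraints in (2) do not depend on $a$. Hence (11) gives
$$V(\hat\mu,U)\ge\langle\hat\mu,1-1/z(\mu,U)\rangle\ge(1-\varepsilon)^2\Delta|S\triangle U|.$$
Thus (10) also holds for $a=\hat\mu$, and a second use of (11) gives (9). ∎

*Proof (Proof of Theorem 1)* Define the pilots for all nonempty subsets of $[p]$, and condition on them. They are independent of $\mathbf Y''$. For fixed $z$, the statistic $Z=\sum_iY_i''\log z_i$ satisfies
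$$\mathbb Ee^Z=e^{(1-\varepsilon)\langle\mu,z-1\rangle},\qquad\mathbb Ee^{-Z}=e^{-(1-\varepsilon)\langle\mu,1-1/z\rangle}. \tag{12}$$

*No set refutes $S$.* Let $T\ne S$, $|T|\ge q$ and $k=|T\setminus S|$. Then $k\ge\max(1,|S\setminus T|)$, so at most $(p(q+1))^k$ such sets have a given $k$. Since $\mu\in M_S$, the constraint in (2) gives $\mathbb Ee^Z\le1$. By Markov's inequality, $S$ is refuted with probability at most
$$\sum_{k\ge1}\big(p(q+1)e^{-\lambda_S}\big)^k=\sum_{k\ge1}(e^{-t}/2)^k\le e^{-t}.$$

*The set $S$ refutes every competitor.* Work on the event (9), and put $\Delta'=(1-\varepsilon)^4\Delta$. Since $(1-\varepsilon)^4(1+6\varepsilon)\ge1$, condition (3) gives $\Delta'\ge\lambda_S+t+\log(4q)$.

Let $U$ be a competitor, $m=|S\setminus U|\ge1$ and $k=|U\setminus S|$. By (12) and $\lambda_U\le\lambda_S$, the probability that $S$ fails to refute $U$ is at most $e^{m\lambda_S-(m+k)\Delta'}$. The sum over $U$ is at most
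$$\sum_{m\ge1}\big(qe^{\lambda_S-\Delta'}\big)^m\sum_{k\ge0}\big(pe^{-\Delta'}\big)^k\le\frac{e^{-t}}3\cdot2.$$

So, with probability at least $1-4e^{-t}$, the set $S$ is the unique smallest unrefuted member of every list containing it. ∎

*Proof (Proof of Theorem 2(a))* Let $m=p-q+1$ and $a=r+1$. Take a block diagonal design. The first block is the identity of size $q-1$, with all coefficients equal to $2qa$. The second is $\mathbf 1\mathbf 1^\top-\mathrm{Id}$, of size $m$, with coefficient vector $ae_j$ for an unknown $j$.

A competitor that omits a variable of the first block has ratio at least $a$ in (1). Any other competitor contains at most one column of the second block. If it contains none, its ratio is $a(m-1)\ge r$. If it contains one, its ratio is
$$\frac a2\min_{y\ge0}\big[(m-2)(1-y)^2+1+y^2\big]=a\Big(1-\frac1{2(m-1)}\Big)\ge r,$$
because $2(m-1)\ge p\ge a$. Hence $\Delta\ge r$.

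In the second block, cell $j$ is empty and the other cells are independent $\mathrm{Poisson}(a)$ variables. Under a uniform prior on $j$, the posterior is uniform on the empty cells. The best average probability of success is therefore
$$\mathbb E\frac1{1+\mathrm{Bin}(m-1,e^{-a})}\le\frac{e^a}m\le\frac{6e^r}p.\qquad∎$$

*Proof (Proof of Theorem 2(b))* We embed the problem of testing a convex hypothesis, whose Gaussian version was studied by Blanchard et al (2018). The two mixtures below are matched by soft covering (Han and Verdú 1993).

*Two codes.* Let $d=\lfloor(q-1)/2\rfloor$, $A=q^2$ and $\rho=(160A)^{-1/2}$. For $s\in\{-1,1\}^d$, define $2d$ means by $\theta_{i,\pm}^s=A(1\pm\rho s_i)$. Let $P_s$ be the law of the corresponding counts, and $\bar P$ the average of all the $P_s$. The two possible laws $P_\pm$ of one pair of counts satisfy
$$\sum\frac{P_+^2+P_-^2}{P_++P_-}\le1+\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le1+4A\rho^2=1+\frac1{40}.$$
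By independence, the average over $s$ of $\chi^2(P_s\|\bar P)$ is at most $e^{d/40}$.

Draw two independent lists $\Omega_0,\Omega_1$, each of $J=\lceil e^{d/20}\rceil$ independent uniform sign vectors. The uniform mixture over either list has expected $\chi^2$ divergence from $\bar P$ at most $e^{d/40}/J\to0$. The probability that $\langle s,s'\rangle>d/2$ for some $s\in\Omega_0$ and $s'\in\Omega_1$ is at most $J^2e^{-d/8}\to0$. For large $q$ we can therefore fix lists that have no such pair and whose mixtures are within $1/6$ in total variation.

*The design.* The coefficients are $\theta\in\mathbb R^{2d}$, a scalar $\xi$, and $p-2d-1$ others. Of the others, $q-2d-1\in\{0,1\}$ equal $A$ and the rest vanish. Every coefficient except $\xi$ has its own row, whose mean equals that coefficient. For each $s'\in\Omega_1$, add a row with mean $\eta(\xi+f_{s'}(\theta))$, where $\eta>0$ and
$$f_{s'}(\theta)=\frac\rho2\sum_i(\theta_{i,+}+\theta_{i,-})-\sum_is_i'(\theta_{i,+}-\theta_{i,-}).$$
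The family consists of $(\theta,\xi)=(\theta^s,0)$ for $s\in\Omega_0$, and $(\theta^s,\rho Ad)$ for $s\in\Omega_1$. All its members are feasible, because $f_{s'}(\theta^s)=\rho A(d-2\langle s,s'\rangle)$.

Choose $\eta$ so that the added rows have total mean at most $1/12$ throughout the family. The two mixtures of the full data are then within $1/3$ in total variation. Hence every decision on whether $\xi=0$ errs with probability at least $1/3$ at some member.

*Separation.* A competitor that omits an active coefficient other than $\xi$ has ratio at least $(A/2)/(2q)=q/4$. Any other competitor $U$ arises for some $s\in\Omega_1$, omits $\xi$, and has $|S\triangle U|\le2$.

For such $U$, the $\theta$-part $\vartheta$ of a point of $M_U$ satisfies $f_s(\vartheta)\ge0$, whereas $f_s(\theta^s)=-\rho Ad$. The coefficients of $f_s$ are at most 2 in absolute value. With $h=h(\theta^s,\vartheta)$, it follows that
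$$\rho Ad/2\le\|\vartheta-\theta^s\|_1\le h\big(2\sqrt{2Ad}+h\big).$$
Either $h^2>Ad$, or the right side is at most $4h\sqrt{Ad}$. In both cases $h^2\ge\rho^2Ad/64=d/10240$. For large $q$ we have $d\ge q/3$, so $\Delta\ge10^{-5}q$. ∎

*Proof (Proof of Corollary 1)* For the upper bounds, use Theorem 1 with $t=3$. To obtain the constant, let $p\to\infty$ and then $\varepsilon\to0$. For the lower bounds, use Theorem 2(a) with $r=\log(p/9)$, together with Theorem 2(b) when $q\ge q_0$. ∎

*Proof (Proof of Theorem 3)* Suppose that $T\supset S$ and
$$\ell(\nu)-\ell(\mu)\le\lambda-\tfrac12h^2(\mu,\nu)\quad\text{on }M_T. \tag{13}$$
If $j\in T\setminus S$, then $\ell_{T\setminus\{j\}}\ge\ell(\mu)\ge\ell_T-\lambda$, so $j$ is not selected. If $j\in S$, then
$$\ell_T-\ell_{T\setminus\{j\}}\ge\ell(\mu)-\ell_{T\setminus\{j\}}\ge\tfrac12h^2(\mu,M_{T\setminus\{j\}})-\lambda.$$
So $j$ is selected when $h^2(\mu,M_{T\setminus\{j\}})>4\lambda$. Lemma 1 gives (13) for $T=[p]$, which proves (a).

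For (b), choose $j\in S$ and $\beta\in\mathscr C$ with $\beta_j=0$ and $h^2(\mu,\mathbf X\beta)=H$. By Le Cam's inequality, $\mathbb P_{\beta^*}(j\notin\hat S)+\mathbb P_\beta(j\in\hat S)$ is at least half the squared affinity, which is $e^{-H}/2$. ∎

The proof of Theorem 4 follows the greedy analysis of Das and Kempe (2011). The next inequality takes the place of their submodularity ratio. Put $\tilde\mu=\mathbf x_0+\mu$, $b_{ij}=\beta_j^*x_{ij}/\tilde\mu_i$ and $Z_j=\sum_iY_ib_{ij}^2$.

**Lemma 6** *Let $\nu$ maximize $\ell$ over $\mathbf x_0+M_T$, and let $D=\ell(\tilde\mu)-\ell(\nu)$. For $0<\eta\le1/4$,*
$$\sum_{j\in S\setminus T}\big[\ell(\nu+\eta\beta_j^*\mathbf x_j)-\ell(\nu)\big]\ge\eta D-\tfrac92\eta^2\sum_{j\in S\setminus T}Z_j.$$

*Proof* All sums over $j$ run over $S\setminus T$. The point $\mu'=\tilde\mu-\sum_j\beta_j^*\mathbf x_j$ lies in $\mathbf x_0+M_T$, so $\langle\nabla\ell(\nu),\mu'-\nu\rangle\le0$. Add $\eta$ times this quantity to the left side. With $r_i=\tilde\mu_i/\nu_i$, the result is $\eta D+\eta\sum_iY_i\Phi_i$, where
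$$\Phi_i=\eta^{-1}\sum_j\log(1+\eta r_ib_{ij})+r_i\Big(1-\sum_jb_{ij}\Big)-1-\log r_i.$$
If $r_i\le3$, the bounds $\log(1+y)\ge y-y^2/2$ and $r_i-1\ge\log r_i$ give $\Phi_i\ge-\frac92\eta\sum_jb_{ij}^2$.

If $r_i>3$, use $\sum_jb_{ij}\le1$, $\log(1+\eta r_ib_{ij})\ge b_{ij}\log(1+\eta r_i)$ and $\eta r_i\ge\log(1+\eta r_i)$. These give
$$\Phi_i\ge\eta^{-1}\log(1+\eta r_i)-1-\log r_i\ge4\log(1+r_i/4)-1-\log r_i.$$
The last expression is positive at $r_i=3$ and increasing afterwards. ∎

*Proof (Proof of Theorem 4)* Since $\|\mu\|_1\ge I_j\ge20\lambda$, we have $D_0>e$, and so $K\ge q$. We use three events, each of probability at least $1-e^{-t}$.

1. The inequality in (13) holds on $[0,1]\mathbf x_0+M_{S\cup T}$ for every $T$ with $|T|\le K$. This follows from Lemma 1, since there are at most $ep^K$ such sets, each of dimension at most $3K$.
2. We have $Z_j\le3I_j$ for all $j\in S$. Indeed, $\mathbb Ee^{Z_j}\le e^{(e-1)I_j}$ and $I_j\ge t+\log q$.
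3. We have $\sum_iY_i\le2\|\mu\|_1+t$, by the same exponential bound.

Since $\mu\le p\|\mu\|_1\mathbf x_0$, the initial value of $D$ is at most $D_0$.

Suppose that the current set $T$ does not contain $S$, and let $W=\sum_{j\in S\setminus T}I_j$. From $h(\nu,\nu-\mathbf x_0)\le1$ and (4), we get $h^2(\mu,\nu)\ge\kappa W/2-1$. Also $\ell(\tilde\mu)\ge\ell(\mu)-1$. Therefore
$$D\ge\kappa W/4-3/2-\lambda\ge\kappa W/8>1. \tag{14}$$
By Lemma 6 with $\eta=\kappa/216$, the next step reduces $D$ by at least
$$q^{-1}\big(\eta D-108\eta^2D/\kappa\big)=\kappa D/(432q).$$
If $S\not\subset T$ after $K$ steps, then $D\le D_0e^{-\kappa K/(432q)}\le1$, contradicting (14).

So the final set $T$ contains $S$. For $j\in S$, condition (4) gives $h^2(\mu,M_{T\setminus\{j\}})\ge\kappa I_j>4\lambda$. The first part of the proof of Theorem 3 now gives $\hat S(T,\lambda)=S$. ∎

*Proof (Proof of Proposition 1)* Jensen's inequality gives $\mathbb E\tau_{\min}(\mathbf X^\top\Lambda^2\mathbf X)\ge bn$. Moreover,
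$$\mathbb E\frac1{Y_i+1}=\frac{1-e^{-\mu_i}}{\mu_i}\le\frac2{1+\mu_i},$$
where the middle term is read as 1 if $\mu_i=0$. Let $\nu=\mathbf X\beta\ge0$, with $\beta_j=0$ for some $j\in S$, and put $d_i=|\sqrt{\nu_i}-\sqrt{\mu_i}|$. Then
$$(\nu_i-\mu_i)^2\le d_i^2(2\sqrt{\mu_i}+d_i)^2\le d_i^2(4+d_i^2)(1+\mu_i).$$
With $h=h(\mu,\nu)$, it follows that
$$bn\beta_{\min}^2\le2\sum_i\frac{(\nu_i-\mu_i)^2}{1+\mu_i}\le2h^2(4+h^2).$$
Solving for $h^2$ proves the claim. ∎

*Proof (Proof of Proposition 2)* In each of the two groups of rows, $\sum_i(Y_i+1)^{-1}\ge(n/2)/(\bar Y+1)$, and the group mean $\bar Y$ has a bounded fourth moment. The two row vectors are linearly independent, so (H1) holds.

After division by $n$, the coefficients of the quadratic loss converge in probability to those of a strictly convex quadratic. The limit is minimized when the fitted value in a group with mean $\theta$ equals
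$$m(\theta)=\frac{\mathbb E[Y/(Y+1)]}{\mathbb E[1/(Y+1)]}=\frac\theta{1-e^{-\theta}}-1.$$
Its minimizer is $(m(1),\,m(2)-2m(1))\approx(0.582,\,0.149)$, an interior feasible point. The penalty divided by $n$ vanishes, so $\tilde\beta$ converges in probability to this point. The adaptive weights therefore stay bounded in probability, and APRiL has the same limit. Its second coordinate is nonzero. ∎
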